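\documentclass[english]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}

\title{The null distribution of the mean residual life test of exponentiality:\\ expansions, exact rates and two phase transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean residual life statistic for testing exponentiality is known to converge under the null hypothesis to the squared norm of a Gaussian process if its tuning parameter satisfies $a>-1$. We sharpen this limit theorem to an asymptotic expansion of the distribution function, uniform on the real line. For $a\ge0$ the expansion proceeds in powers of $1/n$ to every order. For $-1<a<0$ it does so up to the order $n^{1+1/a}$, where an explicit fractional or logarithmic term appears. This yields the exact rate of convergence for every $a>-1$; it equals $1/n$ if and only if $a>-1/2$. For $a\le-1$ we find a normal limit and a Poisson functional. We also prove asymptotic normality under fixed alternatives with two moments, with a corrected formula for the variance.
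\end{abstract}

\section{Introduction}
Let $X,X_1,X_2,\ldots$ be positive, independent and identically distributed (iid.) random variables, and consider the hypothesis $H_0$ that $X$ is exponentially distributed with unknown scale. Write $\overline X_n$ for the sample mean and $Y_j=X_j/\overline X_n$. Baringhaus \& Henze (2000, 2008) used the fact that only the exponential laws have constant mean residual life to construct a family of tests of $H_0$. In the form given by Ebner (2022), the statistic is
\[
T_{n,a}=\frac1n\int_0^\infty\Big(\sum_{j=1}^n g_{Y_j}(y)\Big)^2e^{-ay}\dd y,\qquad g_x(y)=(x-y-1)\mathbf 1\{x>y\}.
\]
It is finite for every real tuning parameter $a$. Let $\HH_a=L^2([0,\infty),e^{-ay}\mathrm dy)$. For $a>-1$, let $Z$ be the centred Gaussian element of $\HH_a$ with covariance kernel $K_0(s,t)=e^{-s\vee t}-e^{-s-t}$. Under $H_0$,
\begin{equation}\label{eq:old}
T_{n,a}\cd\|Z\|_{\HH_a}^2,
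\end{equation}
see Theorem 2.1 of Ebner (2022) for $a\ge0$ and Baringhaus \& Henze (2008) for $a>-1$. Asymptotic critical values rest on \eqref{eq:old}, but to our knowledge its error has been examined only by simulation. We expand this error, and we treat the remaining values of $a$. Table \ref{tab:reg} summarises the leading behaviour.

\begin{table}[h]
\centering
\begin{tabular}{lll}
Tuning parameter & Limit under $H_0$ & Exact order of the Kolmogorov distance\\ \hline
$a>-1/2$ & $\|Z\|^2_{\HH_a}$ & $n^{-1}$\\
$a=-1/2$ & $\|Z\|^2_{\HH_a}$ & $n^{-1}\log n$\\
$-1<a<-1/2$ & $\|Z\|^2_{\HH_a}$ & $n^{1+1/a}$\\
$a=-1$ & \multicolumn{2}{l}{standard normal, for $(T_{n,a}-\log n)/(2\sqrt{\log n})$}\\
$a<-1$ & \multicolumn{2}{l}{a functional of a Poisson process, for $n^{1+a}T_{n,a}$}
\end{tabular}
\caption{Consequences of Theorems \ref{thm:main} and \ref{thm:low}.}\label{tab:reg}
\end{table}

The closest earlier work concerns sums of independent random elements. Expansions for von Mises functionals and Cram\'er--von Mises type statistics are due to G\"otze (1979, 1984) and Bentkus et al.\ (1993), and G\"otze (1989) treats smooth functionals under moment and non-degeneracy conditions. For error bounds see Bentkus \& G\"otze (1999) and Naumov et al.\ (2026). These results suggest the powers of $1/n$ below. Our statistic, however, is a quadratic form in dependent variables with a non-smooth kernel, and for $a<0$ the underlying summands have only finitely many moments. Conditional limit laws for Cram\'er--von Mises type statistics given a sufficient statistic were obtained, without rates, by Lockhart (2012). Non-analytic correction terms for sums of real random variables with power tails appear in Lam et al.\ (2011). The transition from Gaussian to Poisson limits under heavy weights is known for the uniform empirical process, see Cs\"org\H o \& Horv\'ath (1988).

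Section \ref{sec:null} contains the expansion and its proof, and Section \ref{sec:low} deals with $a\le-1$. Fixed alternatives are considered in Section \ref{sec:alt}. Some open questions are collected in Section \ref{sec:conc}, and the Appendix contains an explicit calculation.

\section{Asymptotic expansion under the null hypothesis}\label{sec:null}
Throughout this section $a>-1$ and $X\sim\mathrm{Exp}(1)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\HH_a$, and we extend the former bilinearly to complex functions. The letters $c,C$ denote positive constants that may change from line to line and may depend on $a$ and on other fixed parameters. Put
\[
\alpha=\infty\quad(a\ge0),\qquad\qquad \alpha=-\frac1a,\quad c_a=\int_0^\infty(u-1)^2e^{au}\dd u=2\alpha^3-2\alpha^2+\alpha\quad(a<0).
\]
Let $h_x(y)=g_x(y)-(x-1)e^{-y}$. Since $\sum_j(Y_j-1)=0$, we have $T_{n,a}=\|n^{-1/2}\sum_jh_{Y_j}\|^2$. By lack of memory, $h_X$ is centred, has covariance kernel $K_0$, and is uncorrelated with $X-1$. Thus
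\[
\xi=(h_X,X-1)\qquad\text{and}\qquad G=(Z,N),
\]
with $N$ standard normal and independent of $Z$, are centred elements of $\HH_a\oplus\R$ with the same covariance. Integration gives
\begin{equation}\label{eq:norm}
\|h_x\|^2=O((1+x)^3)\quad(a\ge0),\qquad \|h_x\|^2=c_ae^{x/\alpha}+O((1+x)^2)\quad(a<0).
\end{equation}
Hence $\E\|\xi\|^{2\omega}<\infty$ for $0<\omega<\alpha$.

The covariance operator $\K$ of $Z$ has infinitely many positive eigenvalues $\lambda_1>\lambda_2>\ldots$ with finite sum, see Section 2 of Ebner (2022). Denote the distribution functions of $T_{n,a}$ and $\|Z\|^2$ by $F_{n,a}$ and $F_a$, and put
\[
\varphi_n(\zeta)=\E e^{-\zeta T_{n,a}},\qquad \varphi(\zeta)=\E e^{-\zeta\|Z\|^2}=\prod_{j\ge1}(1+2\zeta\lambda_j)^{-1/2}.
\]
We call a function \emph{regular} if it is analytic and polynomially bounded on the half-plane $\re\zeta>-1/(4\lambda_1)$, and real for real $\zeta$. On this half-plane $\varphi$ decays faster than any power of $|\zeta|$. Fourier inversion and a shift of the contour therefore show the following. If $A$ is regular and $A(0)=0$, then $\varphi(\zeta)A(\zeta)/\zeta$ is the Laplace transform of a smooth function which vanishes on $(-\infty,0]$, has a bounded derivative, and decays exponentially. Likewise $F_a'$ is bounded and $1-F_a$ decays exponentially.

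For $a<0$, let $F_a^{(\alpha)}$ be the Riemann--Liouville derivative of $F_a$ of order $\alpha$, that is, the function with Laplace transform $\zeta^{\alpha-1}\varphi(\zeta)$. For $\alpha\in\N$ it is the ordinary derivative. It vanishes on $(-\infty,0]$ and has a bounded derivative. Its Fourier transform has an integrable derivative because $\alpha>1$, so that $F_a^{(\alpha)}(x)=O(1/x)$.

Finally, define the symmetric bilinear form
\[
q_\zeta\big((z,l),(z',l')\big)=-2\zeta\langle z,(I+2\zeta\K)^{-1}z'\rangle-ll'.
\]
Note that $\re q_\zeta(v,v)\le0$ if $\re\zeta\ge0$. For $a>-1/2$ and an independent copy $\xi'$ of $\xi$, put
\begin{equation}\label{eq:B1}
\begin{split}
B_1(\zeta)={}&\tfrac18\E\big[q_\zeta(\xi,\xi)^2\big]-\tfrac18\big(\E q_\zeta(\xi,\xi)\big)^2-\tfrac14\E\big[q_\zeta(\xi,\xi')^2\big]\\
&+\tfrac18\E\big[q_\zeta(\xi,\xi)q_\zeta(\xi,\xi')q_\zeta(\xi',\xi')\big]+\tfrac1{12}\E\big[q_\zeta(\xi,\xi')^3\big].
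\end{split}
\end{equation}

\begin{theorem}\label{thm:main}
Let $a>-1$. There are smooth, exponentially decaying functions $Q_{j,a}$, $1\le j<\alpha-1$, such that the following holds uniformly in $x\in\R$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $a\ge0$, then for every $r\in\N$
\[
F_{n,a}(x)=F_a(x)+\sum_{j=1}^r\frac{Q_{j,a}(x)}{n^j}+O(n^{-r-1}).
\]
\item[(b)] If $a<0$ and $\alpha\notin\N$, then for some $\delta>0$
\[
F_{n,a}(x)=F_a(x)+\sum_{1\le j<\alpha-1}\frac{Q_{j,a}(x)}{n^j}-\frac{\Gamma(1-\alpha)c_a^\alpha}{n^{\alpha-1}}\,F_a^{(\alpha)}(x)+O(n^{1-\alpha-\delta}).
\]
\item[(c)] If $a<0$ and $\alpha\in\N$, then
\[
F_{n,a}(x)=F_a(x)+\sum_{1\le j<\alpha-1}\frac{Q_{j,a}(x)}{n^j}+\frac{(-c_a)^\alpha}{(\alpha-1)!}\,\frac{\log n}{n^{\alpha-1}}\,F_a^{(\alpha)}(x)+O(n^{1-\alpha}).
\]
\end{enumerate}
For $a>-1/2$, the function $Q_{1,a}$ has Laplace transform $\varphi(\zeta)(B_1(\zeta)+\frac1{12})/\zeta$, and
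\begin{equation}\label{eq:intQ}
\int_0^\infty Q_{1,a}(x)\dd x=\frac{(a^2-a-5/2)^2+a+7/4}{(a+1)^3(a+2)^3}>0.
\end{equation}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Neither $Q_{1,a}$ nor $F_a^{(\alpha)}$ vanishes identically. Hence
\[
\sup_x|F_{n,a}(x)-F_a(x)|\sim
\begin{cases}
\|Q_{1,a}\|_\infty\,n^{-1},&a>-1/2,\\
100\,\|F_a''\|_\infty\,n^{-1}\log n,&a=-1/2,\\
|\Gamma(1-\alpha)|\,c_a^\alpha\,\|F_a^{(\alpha)}\|_\infty\,n^{1+1/a},&-1<a<-1/2.
\end{cases}
\]
\item Table 1 of Ebner (2022) lists asymptotic quantiles for $a=-0.9$ and $a=-0.99$, among other values. For these two, the limit is approached only at the rates $n^{-1/9}$ and $n^{-1/99}$.
\end{enumerate}
\end{remark}

The proof occupies the rest of this section. The vector $\mathbf Y=(Y_1,\ldots,Y_n)$ is uniform on the simplex $\{y_j>0,\ \sum_jy_j=n\}$ and independent of $\overline X_n$. For $m\le n/2$, the law of $(Y_1,\ldots,Y_m)$ has density $\gamma_{n-m}(n-\sum_{j\le m}x_j)/\gamma_n(n)$ with respect to that of $(X_1,\ldots,X_m)$, where $\gamma_j$ is the gamma density with shape $j$. This ratio is bounded by Stirling's formula, so
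\begin{equation}\label{eq:LR}
\E u(Y_1,\ldots,Y_m)\le C\,\E u(X_1,\ldots,X_m),\qquad u\ge0,\ m\le n/2.
\end{equation}

\subsection{High frequencies}
Moving two observations in opposite directions by the same amount changes $\sum_jg_{Y_j}$ only between them. This allows us to apply the symmetrisation argument of G\"otze (1979) independently on many short intervals.

\begin{lemma}\label{lem:high}
For all $n$, $\sigma\ge0$ and $t\in\R$, we have $|\varphi_n(\sigma+it)|\le C\exp\big(-c(|t|\wedge n)^{1/3}\big)$.
\end{lemma}

\begin{proof}
We may assume that $M=\lfloor(|t|\wedge n)^{1/3}\rfloor$ exceeds a large constant. Divide $[0,1)$ into $M$ cells of length $\ell=1/M$, and write $w(y)=e^{-ay}$. For $j\le n/4$ let
\[
m_j=(Y_{2j-1}+Y_{2j})/2,\qquad d_j=|Y_{2j-1}-Y_{2j}|/2.
\]
We assign pair $j$ to a cell if $m_j$ is within $\ell/50$ of its centre and $d_j\le0.4\ell$. Both observations then lie in that cell. Let $\mathcal G$ be generated by the assignment, the midpoints of the assigned pairs, and all observations outside these pairs. Given $\mathcal G$, the $d_j$ of the assigned pairs are iid.\ uniform on $[0,0.4\ell]$.

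The contribution $H_{m,d}=g_{m-d}+g_{m+d}$ of an assigned pair equals $2(m-y-1)$ to the left of its cell and $0$ to the right. Consequently the variables
\[
T_I=\frac1n\int_I\Big(\sum_jg_{Y_j}\Big)^2w\dd y\ge0,
\]
indexed by the cells $I$, are independent given $\mathcal G$, and $T_{n,a}-\sum_IT_I\ge0$ is $\mathcal G$-measurable. Until the last paragraph of the proof we condition on $\mathcal G$.

Consider two pairs of one cell, with midpoints $m$ and $m'$. Let $d,\tilde d,d',\tilde d'$ be iid.\ uniform on $[0,0.4\ell]$, and put
\[
\chi=H_{m,d}-H_{m,\tilde d},\qquad \chi'=H_{m',d'}-H_{m',\tilde d'},\qquad V=\langle\chi,\chi'\rangle/\ell.
\]
The functions $\chi,\chi'$ are bounded and vanish outside the cell, so $|V|\le C$. The event
\[
\{\tilde d'<0.1\ell,\ \ 0.15\ell<d<0.25\ell,\ \ d'>0.3\ell\}
\]
has probability $1/64$. On it we have $\chi'(m\pm d)=\mp1+O(\ell)$, because $|m-m'|\le0.04\ell$. Therefore, on this event,
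\[
\frac{\partial}{\partial d}\langle\chi,\chi'\rangle=\int_{m-d}^{m+d}\chi'w\dd y-(\chi'w)(m+d)+(\chi'w)(m-d)=w(m+d)+w(m-d)+O(\ell)\ge c.
\]
So, conditionally on this event, $V$ has a density bounded by $C$. For $|\tau|\ge\epsilon$, the set $\{|v|\le C:\cos(\tau v)>1-\delta\}$ has Lebesgue measure at most $C_\epsilon\sqrt\delta$. It follows that, for every $\epsilon>0$,
\begin{equation}\label{eq:V}
\E V^2\ge c,\qquad \E\cos(\tau V)\le1-c_\epsilon\quad(|\tau|\ge\epsilon).
\end{equation}

Suppose that the cell $I$ has at least $2k$ pairs. Choose two disjoint groups of $k$ pairs and fix the others. Then $nT_I$ is the sum of a function of the first group, a function of the second group, and twice the scalar product over $I$ of the two group sums. Two applications of the Cauchy--Schwarz inequality, followed by averaging over the fixed pairs, give
\[
|\E e^{-itT_I}|^4\le\E\cos(\tau U),\qquad U=\frac1k\sum_{j,j'=1}^kV_{jj'},\qquad \tau=\frac{2|t|k}{nM}.
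\]
Here $V_{jj'}=\langle\chi_j,\chi'_{j'}\rangle/\ell$, with independent symmetric $\chi_j,\chi'_{j'}$ of the above form. A product of the $V_{jj'}$ has mean zero unless each $j$ and each $j'$ occurs an even number of times. Hence $\E U^2\ge c$ and $\E U^4\le C$. For sufficiently small $\epsilon$ we thus have $\E\cos(\tau U)\le1-c\tau^2$ whenever $\tau\le2\epsilon$.

Take $k=1\vee\lfloor\epsilon nM/|t|\rfloor$. Then either $\epsilon\le\tau\le2\epsilon$, or $k=1$ and $\tau>2\epsilon$, in which case \eqref{eq:V} applies. In both cases $|\E e^{-itT_I}|\le\rho$ for a constant $\rho=\rho(a,\epsilon)<1$. With $\mu=\E e^{-\sigma T_I}$ we obtain
\[
|\E e^{-(\sigma+it)T_I}|\le\min(\mu,\ \rho+1-\mu)\le(1+\rho)/2.
\]

It remains to count pairs. Since $|t|\wedge n\ge M^3$, we have $k\le\epsilon n/M^2$ for large $M$. With $X_j$ in place of $Y_j$, the number of pairs assigned to a cell is binomial with mean at least $cn/M^2$. Fix $\epsilon$ so small that $2k$ is at most half this mean. By Chernoff's bound and \eqref{eq:LR}, the probability that some cell has fewer than $2k$ pairs is at most $CMe^{-cn/M^2}\le CMe^{-cM}$. Thus $|\varphi_n(\sigma+it)|\le((1+\rho)/2)^M+CMe^{-cM}$.
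\end{proof}

\subsection{Low frequencies}
Let $0<\eta<1/8$, to be chosen later, and put
\[
\Omega_n=\{0\}\cup\{n^{-\eta}+it:|t|\le n^\eta\},\qquad f(z)=e^{-\zeta\|z\|^2}.
\]
All estimates in this subsection are uniform in $\zeta\in\Omega_n$. For a smooth function $F$, let $|F|_j$ be the largest of the supremum norms of its Fr\'echet derivatives of orders $0,\ldots,j$. The $j$th derivative of $f$ is a sum of terms bounded by $C|\zeta|^m\|z\|^{2m-j}e^{-\re\zeta\,\|z\|^2}$ with $j/2\le m\le j$. Hence
\begin{equation}\label{eq:f}
|f|_j\le C_jn^{2\eta j}.
\end{equation}
We first pass to the iid.\ sums $Z_n^*=n^{-1/2}\sum_jh_{X_j}$ and $L_n=n^{-1/2}\sum_j(X_j-1)$ by partial Fourier inversion, a classical device in conditional limit theory, see Holst (1981). Let $p_n$ be the density of $L_n$.

\begin{lemma}\label{lem:cond}
For every $K>0$,
\[
p_n(0)\varphi_n(\zeta)=\frac1{2\pi}\int_{|s|\le n^{4\eta}}\E\big[f(Z_n^*)e^{isL_n}\big]\dd s+O(n^{-K}).
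\]
\end{lemma}

\begin{proof}
Fix $\nu\in\N$. Split the first $\nu m$ indices into $\nu$ blocks of size $m=\lceil n^{1-6\eta}\rceil$; for large $n$ we have $\nu m\le n/2$. Accordingly write $n^{-1/2}\sum_jh_{x_j}=S_0+S_1+\dots+S_\nu$, where $S_0$ collects the remaining indices. Put $u(\mathbf x)=f(S_0+\dots+S_\nu)$ and
\[
u_1(\mathbf x)=\sum_{A\subset\{1,\ldots,\nu\}}(-1)^{\nu-|A|}f\Big(S_0+\sum_{j\in A}S_j\Big),\qquad u_2=u-u_1.
\]
As an iterated difference, $u_1$ satisfies $|u_1|\le|f|_\nu\prod_{j=1}^\nu\|S_j\|$. At $\mathbf X=(X_1,\ldots,X_n)$ the block sums are independent, with $\E\|S_j\|\le Cn^{-3\eta}$ for $j\ge1$. By \eqref{eq:LR} and \eqref{eq:f},
\[
\E|u_1(\mathbf X)|+\E|u_1(\mathbf Y)|=O(n^{-\eta\nu}).
\]
Each of the $2^\nu-1$ terms of $u_2$ is bounded by $1$ and omits a block. Hence
\[
\big|\E[u_2(\mathbf X)e^{isL_n}]\big|\le2^\nu(1+s^2/n)^{-m/2}.
\]
The expectation on the left is the Fourier transform of the continuous integrable function $l\mapsto p_n(l)\E u_2((1+l/\sqrt n)\mathbf Y)$, taken as zero for $l\le-\sqrt n$. Its integral is therefore $2\pi p_n(0)\E u_2(\mathbf Y)$. The range $|s|>n^{4\eta}$ contributes $O(\sqrt n\exp(-cn^{2\eta}))$. Replacing $u_2$ by $u$ now costs $O(n^{4\eta-\eta\nu})$, since $p_n(0)$ is bounded, and $\nu$ is arbitrary.
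\end{proof}

We now fix some exponents. Let $\gamma=\min(1,\alpha-1)/2$. If $a\ge0$, fix $r\in\N$ and put $\beta=r+2$. If $a<0$, put $r=\lceil\alpha\rceil-2$ and $\beta=\alpha-1+\gamma/2$. In both cases let $k=r+2$, so that $k-1<\alpha$.

The functions $e_j(w)=e^w-\sum_{0\le m<j}w^m/m!$ satisfy $e_j'=e_{j-1}$. On the half-plane $\re w\le0$ we have $|e_0(w)|\le1$ and
\begin{equation}\label{eq:ej}
|e_j(w)|\le C|w|^p,\qquad j\ge1,\quad j-1\le p\le j.
\end{equation}
Put $W_\zeta=q_\zeta(\xi,\xi)/2$ and $R_n(\zeta)=n\E e_k(W_\zeta/n)$.

\begin{lemma}\label{lem:exp}
There are regular functions $B_1,\ldots,B_J$ and a number $\kappa$, none depending on $\eta$, such that
\[
\sqrt{2\pi}\,p_n(0)\varphi_n(\zeta)=\varphi(\zeta)\Sigma_n(\zeta)+O(n^{-\beta+\kappa\eta}),\qquad \Sigma_n(\zeta)=1+\sum_{j=1}^J\frac{B_j(\zeta)}{n^j}+R_n(\zeta).
\]
For $a>-1/2$, the function $B_1$ is given by \eqref{eq:B1}.
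\end{lemma}

\begin{proof}
On functions $F:\HH_a\oplus\R\to\mathbb C$ with $|F|_j<\infty$ for all $j$, define
\[
\mathsf PF(v)=\E F(v+\xi/\sqrt n),\qquad \mathsf GF(v)=\E F(v+G/\sqrt n),\qquad \mathsf D=\mathsf P-\mathsf G.
\]
These operators commute, and $\mathsf P,\mathsf G$ are contractions for each $|\cdot|_j$. Write $\mathsf A=\OO(n^{-\theta})$ if there is an $m$ such that $|\mathsf AF|_j\le C_jn^{-\theta}|F|_{j+m}$ for all $j$ and $F$. Exponents add under composition.

Let $\omega=\beta+1-\gamma$, so that $1+\gamma\le\omega<\alpha$. With $\partial_v$ denoting the derivative in direction $v$, put $\mathsf M_j=(\E\partial_\xi^j-\E\partial_G^j)/j!$ for $j<2\omega$, and $\mathsf L=\frac12\E\partial_G^2$. The first two moments of $\xi$ and $G$ agree, and $\E\|\xi\|^{2\omega}<\infty$. Taylor's formula thus gives
\begin{equation}\label{eq:D}
n\mathsf D=\sum_{3\le j<2\omega}n^{-(j-2)/2}\mathsf M_j+\OO(n^{1-\omega}),\qquad\text{in particular}\quad n\mathsf D=\OO(n^{-\gamma}).
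\end{equation}
Take an integer $J_0\ge\beta/\gamma$. The identity of Bergstr\"om (1951), which follows by induction on $J_0$, reads
\[
\mathsf P^n=\sum_{j<J_0}\binom nj\mathsf D^j\mathsf G^{n-j}+\mathsf D^{J_0}\sum_{m=0}^{n-J_0}\binom{n-1-m}{J_0-1}\mathsf P^m\mathsf G^{n-J_0-m}.
\]
The coefficients in the last sum add up to $\binom n{J_0}$, so the last term is $\OO(n^{-\beta})$. Further, the function $\theta\mapsto\E F(v+\sqrt\theta G)$ has derivative $\E\,\mathsf LF(v+\sqrt\theta G)$. Its Taylor expansion at $\theta=1$ gives
\[
\mathsf G^{n-j}=\sum_{m<J_0}\frac{(-j/n)^m}{m!}\mathsf L^m\mathsf G^n+\OO(n^{-J_0}).
\]
Up to $\OO(n^{-\beta})$, the operator $\mathsf P^n$ is therefore the sum of $\mathsf G^n$, of $n\mathsf D\mathsf G^n$, and of finitely many constant multiples of $n^{-\nu}\mathsf L^m(n\mathsf D)^j\mathsf G^n$. Here $\nu\ge0$ and $j\ge1$ are integers with $\nu+j\ge2$. In the terms of the last kind we replace $n\mathsf D$ by the sum in \eqref{eq:D}, at a cost of $\OO(n^{1-\omega-\gamma})=\OO(n^{-\beta})$. This yields
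\begin{equation}\label{eq:P}
\mathsf P^n=\Big(\mathsf I+n\mathsf D+\sum_{m\ge2}n^{-m/2}\mathsf N_m\Big)\mathsf G^n+\OO(n^{-\beta})
\end{equation}
with a finite sum. Each $\mathsf N_m$ is a linear combination of products of $\mathsf L$ and the $\mathsf M_j$ whose total order has the parity of $m$. If $\alpha>2$, then $\mathsf N_2=\mathsf M_3^2/2$.

Apply \eqref{eq:P} at $v=0$ to $F_s(z,l)=f(z)e^{isl}$, and integrate over $|s|\le n^{4\eta}$. The left-hand side is the integral in Lemma \ref{lem:cond}. By \eqref{eq:f}, the remainder is $O(n^{-\beta+\kappa\eta})$ with $\kappa$ independent of $\eta$. Gaussian integration along the eigenfunctions of $\K$ gives
\[
\mathsf G^nF_s(z,l)=\varphi(\zeta)\exp\big(-\zeta\langle z,(I+2\zeta\K)^{-1}z\rangle\big)\,e^{isl-s^2/2}.
\]
Since $|\mathsf G^nF_s|_j\le C_j(n^{2\eta}+|s|)^je^{-s^2/2}$, we may extend the integral of the main term to $\R$ with negligible error, and interchange it with the operators. Moreover,
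\[
\frac1{\sqrt{2\pi}}\int_\R\mathsf G^nF_s(v)\dd s=\varphi(\zeta)\Psi(v),\qquad \Psi(v)=e^{q_\zeta(v,v)/2}.
\]
The derivatives of $\Psi$ of odd order vanish at $0$, so only even $m$ contribute. Those of even order are sums, over all pairings of the directions, of products of values of $q_\zeta$. Hence $\mathsf N_m\Psi(0)$ is regular. Finally, since $\E q_\zeta(\xi,\xi)=\E q_\zeta(G,G)$,
\[
n\mathsf D\Psi(0)=\sum_{j=2}^{k-1}\frac{\E W_\zeta^j}{j!\,n^{j-1}}+R_n(\zeta)-n\E e_2\Big(\frac{q_\zeta(G,G)}{2n}\Big).
\]
The moments $\E W_\zeta^j$ in the sum are regular, because $j<\alpha$. As $G$ has all moments, \eqref{eq:ej} expands the last term in powers of $1/n$, with regular coefficients and remainder $O(n^{-\beta+\kappa\eta})$, after increasing $\kappa$. This proves the expansion. Formula \eqref{eq:B1} follows from
\begin{align*}
\E\big[q_\zeta(G,G)^2\big]&=\big(\E q_\zeta(\xi,\xi)\big)^2+2\E\big[q_\zeta(\xi,\xi')^2\big],\\
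\partial_u^3\partial_v^3\Psi(0)&=9q_\zeta(u,u)q_\zeta(u,v)q_\zeta(v,v)+6q_\zeta(u,v)^3.\qedhere
\end{align*}
\end{proof}

For $a<0$, let $\varepsilon_n$ be the coefficient of $F_a^{(\alpha)}(x)$ in part (b) or (c) of Theorem \ref{thm:main}, including its sign. For $a\ge0$, all terms containing $\varepsilon_n$ are to be omitted.

\begin{lemma}\label{lem:sing}
We have
\[
R_n(\zeta)-R_n(0)=\varepsilon_n\zeta^\alpha+O\big(n^{1-p}|\zeta|(1+|\zeta|)^k\big),
\]
where $p=k$ in cases (a) and (c), and $p$ is a suitable number in $(\alpha,k)$ in case (b).
\end{lemma}

\begin{proof}
Let $\zeta\ne0$. Write $W_\zeta=W_0+U$, where $W_0=-(X-1)^2/2$ and
\[
U=-\zeta\langle h_X,(I+2\zeta\K)^{-1}h_X\rangle=-\zeta\|h_X\|^2+2\zeta^2\langle h_X,\K(I+2\zeta\K)^{-1}h_X\rangle.
\]
Then $\re U\le0$ and $|U|\le|\zeta|\|h_X\|^2$. In case (a), the claim follows from the bound
\[
|e_k(W_\zeta/n)-e_k(W_0/n)|\le Cn^{-k}|U|(|W_0|+|U|)^{k-1}.
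\]

Now let $b=-a=1/\alpha\in(0,1)$ and $P=c_ae^{bX}$. Since $0\le K_0(s,t)\le e^{-(s+t)/2}$,
\[
\langle h_x,\K h_x\rangle\le\Big(\int_0^\infty|h_x(y)|e^{(b-1/2)y}\dd y\Big)^2\le C(1+x)^4e^{(2b-1)_+x}.
\]
Fix $b'$ with $(2b-1)_+<b'<b$. Together with \eqref{eq:norm}, this gives
\[
|U|\le C|\zeta|e^{bX},\qquad |U+\zeta P|\le C|\zeta|(1+|\zeta|)e^{b'X}.
\]
The inequality $b'+(p-1)b<1$ holds for $p=\alpha$. It therefore holds in case (c), and in case (b) we choose $p\in(\alpha,k)$ so that it holds. Put $p'=p\vee2$. The bounds \eqref{eq:ej} for $e_k''$ and $e_k'$ give
\begin{align*}
|e_k(W_\zeta/n)-e_k(W_0/n)-e_k(U/n)|&\le Cn^{-p'}|W_0||U|(|W_0|+|U|)^{p'-2},\\
|e_k(U/n)-e_k(-\zeta P/n)|&\le Cn^{-p}|U+\zeta P|(|U|+|\zeta|P)^{p-1}.
\end{align*}
The first bound is integrable since $p'-1\le k-1<\alpha$, and the second by the choice of $p$. Up to the stated error, $R_n(\zeta)-R_n(0)$ thus equals $n\E e_k(-sP)$, where $s=\zeta/n\to0$. The variable $P$ has a Pareto law, and
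\[
\E e_k(-sP)=\alpha c_a^\alpha\int_{c_a}^\infty e_k(-sx)x^{-\alpha-1}\dd x.
\]
In case (b) we have $k-1<\alpha<k$, and $k$ integrations by parts show that the integral over $(0,\infty)$ equals $\Gamma(-\alpha)s^\alpha$. The part over $(0,c_a)$ is $O(|s|^k)$. As $\alpha\Gamma(-\alpha)=-\Gamma(1-\alpha)$, the claim follows.

In case (c) we have $k=\alpha$, and we split the integral at $1/|s|$. Below this point we use $e_k(w)=w^k/k!+O(|w|^{k+1})$, and above it $e_k(w)=O(|w|^{k-1})$. This gives
\[
\E e_k(-sP)=\frac{(-c_as)^\alpha}{(\alpha-1)!}\big(\log n-\log|\zeta|\big)+O(|s|^\alpha).
\]
Since $\alpha\ge2$, we have $|\zeta|^\alpha\big|\log|\zeta|\big|\le C|\zeta|(1+|\zeta|)^k$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Choose $\eta$ so small that $(\kappa+2)\eta\le\gamma/4$. Lemma \ref{lem:exp} at $\zeta=0$ gives $\sqrt{2\pi}\,p_n(0)=\Sigma_n(0)+O(n^{-\beta+\kappa\eta})$. By \eqref{eq:ej}, we have $\Sigma_n(0)=1+\sum_{j\le r}n^{-j}B_j(0)+O(n^{-r-1})$. Since $|\varphi_n|\le1$, it follows that
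\[
\varphi_n(\zeta)=\varphi(\zeta)\Big(1+\frac{\Sigma_n(\zeta)-\Sigma_n(0)}{\Sigma_n(0)}\Big)+O(n^{-\beta+\kappa\eta}).
\]
Expand $1/\Sigma_n(0)$ and use Lemma \ref{lem:sing}, noting that $p\le r+2$ and $p<\alpha+1$. We obtain regular functions $A_j$ with $A_j(0)=0$, and with $A_1=B_1-B_1(0)$ if $r\ge1$, such that on $\Omega_n$
\begin{equation}\label{eq:low}
|\varphi_n(\zeta)-\psi_n(\zeta)|\le Cn^{1-p}|\zeta|(1+|\zeta|)^{C}|\varphi(\zeta)|+Cn^{-\beta+\kappa\eta},
\end{equation}
where $\psi_n(\zeta)=\varphi(\zeta)\big(1+\sum_{j=1}^rn^{-j}A_j(\zeta)+\varepsilon_n\zeta^\alpha\big)$. Let $Q_{j,a}$ be the function with Laplace transform $\varphi(\zeta)A_j(\zeta)/\zeta$, and put
\[
\widetilde F_n=F_a+\sum_{j=1}^rn^{-j}Q_{j,a}+\varepsilon_nF_a^{(\alpha)},\qquad u(x)=e^{-\sigma x}\big(F_{n,a}(x)-\widetilde F_n(x)\big),\qquad \sigma=n^{-\eta}.
\]
The function $u$ vanishes for $x<0$. Its Fourier transform is $\widehat u(t)=(\varphi_n(\zeta)-\psi_n(\zeta))/\zeta$, where $\zeta=\sigma+it$. Since $F_{n,a}$ is non-decreasing and $\widetilde F_n,\widetilde F_n'$ are uniformly bounded, there is an $L$, independent of $n$, with $u(x+y)-u(x)\ge-Ly$ for all $x$ and $y>0$.

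We now use Esseen's smoothing argument. Let $K$ be a symmetric probability density whose Fourier transform vanishes outside $[-1,1]$. Choose $A$ with $\int_{-A}^AK=3/4$, and put $K_\Theta(x)=\Theta K(\Theta x)$. Then
\[
\pm(u*K_\Theta)(x\pm A/\Theta)\ge\tfrac34\big(\pm u(x)-2AL/\Theta\big)-\tfrac14\|u\|_\infty,
\]
and therefore
\[
\|u\|_\infty\le2\|u*K_\Theta\|_\infty+\frac{3AL}\Theta\le\frac1\pi\int_{-\Theta}^\Theta|\widehat u(t)|\dd t+\frac{3AL}\Theta.
\]
Take $\Theta=n^\beta$. By \eqref{eq:low} and $|\zeta|\ge n^{-\eta}$, the range $|t|\le n^\eta$ contributes $O(n^{1-p}+n^{-\beta+\gamma/4})$. By Lemma \ref{lem:high} and the decay of $\varphi$, the range $n^\eta<|t|\le\Theta$ contributes less than any power of $1/n$. Hence
\[
\sup_{x\le n^\eta}|F_{n,a}(x)-\widetilde F_n(x)|\le e\|u\|_\infty=O(n^{1-p}+n^{-\beta+\gamma/4}).
\]
For $x>n^\eta$, the monotonicity of $F_{n,a}$ gives
\[
|F_{n,a}(x)-\widetilde F_n(x)|\le|F_{n,a}(n^\eta)-\widetilde F_n(n^\eta)|+2\sup_{y\ge n^\eta}|1-\widetilde F_n(y)|,
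\]
and the last supremum is $O(|\varepsilon_n|n^{-\eta}+\exp(-cn^\eta))$.

For $a\ge0$ the total error is $O(n^{-r-1})$. By uniqueness of asymptotic expansions, the $Q_{j,a}$ do not depend on $r$. For $a<0$ the total error is $O(n^{1-p}+n^{1-\alpha-\gamma/4}+|\varepsilon_n|n^{-\eta})$, which proves (b) and (c). The second, third and fourth moments of $X-1$ are $1$, $2$ and $9$, so $B_1(0)=-1/12$. Finally $\int_0^\infty Q_{1,a}=B_1'(0)$, and this derivative is evaluated in Appendix \ref{app}.\qed

\section{Limiting null distribution for $a\le-1$}\label{sec:low}
Let $\Pi$ be a unit rate Poisson process with arrival times $S_1<S_2<\ldots$, and let $S_0=0$. Put
\[
N(r)=1+\Pi(r),\qquad \Lambda(r)=\int_0^r\frac{\mathrm ds}{N(s)},\qquad \Lambda_*=\lim_{r\to\infty}(\Lambda(r)-\log r).
\]
The proof below shows that the limit exists almost surely.

\begin{theorem}\label{thm:low}
Under $H_0$ we have
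\[
\frac{T_{n,-1}-\log n}{2\sqrt{\log n}}\cd\mathrm N(0,1),
\]
and for $a<-1$
\[
n^{1+a}\,T_{n,a}\cd\int_0^\infty\frac{(N(r)-r)^2}{N(r)}\,e^{a(\Lambda(r)-\Lambda_*)}\dd r.
\]
The last integral is almost surely finite, and its law is non-degenerate.
\end{theorem}

\begin{proof}
Let $X_{[1]}>\dots>X_{[n]}$ be the ordered sample and $X_{[n+1]}=0$. The normalised spacings $j(X_{[j]}-X_{[j+1]})$ are iid.\ $\mathrm{Exp}(1)$, and we identify them with $S_j-S_{j-1}$. Then $\overline X_n=\theta_n:=S_n/n$. Under the substitution $r=\sum_j(X_j-x)_+$, the number of observations above $x$ is $N(r)$, and $x=\Lambda(S_n)-\Lambda(r)$. With $b=-a$, the variable $n^{1-b}T_{n,a}$ therefore has the law of
\[
\int_0^{S_n}(\theta_nN(r)-r)^2w_n(r)\dd r,\qquad w_n(r)=\frac{\exp\big(b(\Lambda(S_n)-\Lambda(r))/\theta_n\big)}{n^b\,\theta_n^3\,N(r)}.
\]
Fix $0<\epsilon<1/12$. Almost surely, $N(r)=r+O(r^{1/2+\epsilon})$ for $r\ge1$, and $\theta_n=1+O(n^{-1/2+\epsilon})$. Thus $1/N(r)-1/r=O(r^{-3/2+\epsilon})$, so $\Lambda_*$ exists and $\Lambda(r)=\log r+\Lambda_*+O(r^{-1/3})$. It follows that, almost surely and uniformly in $n$ and $1\le r\le S_n$,
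\begin{equation}\label{eq:wn}
\theta_nN(r)-r=O(r^{1/2+\epsilon}),\qquad w_n(r)=r^{-1-b}\big(1+O(r^{-1/3})\big).
\end{equation}
On $(0,1)$ the integrand is bounded uniformly in $n$. For fixed $r$ we have $w_n(r)\to e^{b(\Lambda_*-\Lambda(r))}/N(r)$.

If $b>1$, take $2\epsilon<b-1$ and apply dominated convergence. The limit is at least $\int_0^{S_1}(r-1)^2e^{b(\Lambda_*-r)}\dd r$. This variable is unbounded, because
\[
\Lambda_*-S_1=\lim_{n\to\infty}\Big(\sum_{j=2}^n\frac{S_j-S_{j-1}}j-\log n\Big)
\]
is independent of $S_1$. Hence the limit law is non-degenerate.

Let $b=1$. By Koml\'os et al.\ (1976), $\Pi$ can be constructed together with a standard Brownian motion $B$ such that $\Pi(r)=r+B(r)+O(\log r)$ almost surely as $r\to\infty$. Then
\[
\theta_nN(r)-r=B(r)+(\theta_n-1)r+O(r^{1/3}),\qquad 1\le r\le S_n.
\]
By \eqref{eq:wn}, our integral equals $\int_1^{S_n}(B(r)+(\theta_n-1)r)^2r^{-2}\dd r+O(1)$. We have $\theta_n-1=O_\PP(n^{-1/2})$ and $\E\int_1^{2n}|B(r)|r^{-1}\dd r=O(\sqrt n)$, and $\int_n^{S_n}B(r)^2r^{-2}\dd r\to0$ almost surely. So the integral is $V_n+O_\PP(1)$, where $V_n=\int_1^nB(r)^2r^{-2}\dd r$. It\^o's formula gives
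\[
V_n=\log n+2M_n+B(1)^2-\frac{B(n)^2}n,\qquad M_n=\int_1^n\frac{B(r)}r\dd B(r).
\]
Since $\E M_n^2=\log n$, we have $V_n/\log n\to1$ in probability. But $V_n$ is the quadratic variation of $M$ at time $n$, so the central limit theorem for continuous martingales yields $M_n/\sqrt{\log n}\cd\mathrm N(0,1)$.
\end{proof}

\section{Limiting distribution under fixed alternatives}\label{sec:alt}
Now let $a\ge0$, and let $X>0$ have survival function $\overline F$ and, without loss of generality, mean $1$. Put $z=\E g_X$ and $\Delta_a=\|z\|_{\HH_a}^2$. Assuming $\E X^3<\infty$, Theorem 3.1 of Ebner (2022) states that $T_{n,a}/n\to\Delta_a$ in probability, and a normal limit is derived afterwards. Two moments suffice for both conclusions, and the variance needs an additional term.

\begin{theorem}\label{thm:alt}
If $\E X^2<\infty$, then $\sqrt n\,(T_{n,a}/n-\Delta_a)\cd\mathrm N(0,\tau_a^2)$, where $\tau_a^2=\E\psi(X)^2<\infty$ and
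\[
\psi(x)=2\langle z,\,g_x-z-(x-1)\overline F\rangle_{\HH_a}+\rho_a(x-1),\qquad \rho_a=\int_0^\infty(ay-3)z(y)^2e^{-ay}\dd y.
\]
\end{theorem}

\begin{proof}
Let $\overline F_n$ be the empirical survival function, $\bar g_n=n^{-1}\sum_jg_{X_j}$ and $z_n=\bar g_n-(\overline X_n-1)\overline F_n$. Then
\[
T_{n,a}/n=\mathcal T(z_n,\overline X_n),\qquad \mathcal T(u,\theta)=\theta^{-3}\int_0^\infty u(y)^2e^{-ay/\theta}\dd y.
\]
For centred iid.\ elements of a separable Hilbert space with a finite moment of order $p\in[1,2)$, the $n$th partial sum is $o(n^{1/p})$ almost surely, see de Acosta (1981). Since $\|g_x\|_{\HH_0}\le C(1+x)^{3/2}$, this applies with $p=4/3$, and gives $\|\bar g_n-z\|_{\HH_0}=o(n^{-1/4})$. Also $\E\|\overline F_n-\overline F\|_{\HH_0}^2\le1/n$ and $\overline X_n-1=O_\PP(n^{-1/2})$. Hence, in $\HH_0$,
\[
z_n-z=\bar g_n-z-(\overline X_n-1)\overline F+O_\PP(n^{-1})=o_\PP(n^{-1/4}).
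\]
The weight $\theta^{-3}e^{-ay/\theta}$ and each of its $\theta$-derivatives are bounded for $y\ge0$ and $1/2\le\theta\le2$. So $\mathcal T$ has bounded second derivatives near $(z,1)$ in $\HH_0\times\R$, and $\partial_\theta\mathcal T(z,1)=\rho_a$. Taylor's formula gives
\[
T_{n,a}/n-\Delta_a=\frac1n\sum_{j=1}^n\psi(X_j)+o_\PP(n^{-1/2}).
\]
The function $z$ is bounded and integrable, because $|z(y)|\le\E(X-y)_++\overline F(y)$. Thus $\psi(x)=O(1+x)$ and $\E\psi(X)=0$, and the central limit theorem applies.
\end{proof}

The variance $\sigma_a^2$ given in Section 3 of Ebner (2022) is what one obtains on omitting $\rho_a$, which accounts for the dependence of the weight on $\overline X_n$.

\begin{example}
Let $X\sim\Gamma(2,2)$ and $a=0$. Then $z(y)=-ye^{-2y}$, $\Delta_0=1/32$, and
\[
\psi(x)=\frac{25-11x}{32}-\Big(1+\frac{3x}2\Big)e^{-2x},\qquad \tau_0^2=\frac{247}{18432}\approx0.0134,\qquad \sigma_0^2=\frac{41}{2304}\approx0.0178.
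\]
An interval of nominal level $0.9$ based on $\sigma_0^2$ thus has asymptotic coverage $2\Phi(1.645\,\sigma_0/\tau_0)-1\approx0.942$, where $\Phi$ is the standard normal distribution function. Table 4 of Ebner (2022) reports $0.94$ for $n=100$. In this example the missing term therefore accounts for the conservative coverage, which was left there as an open question.
\end{example}

\section{Conclusions and Outlook}\label{sec:conc}
The limiting null distribution of $T_{n,a}$ is now known for every real $a$, and the exact rate of convergence is known for every $a>-1$. For the values $1\le a\le2$ recommended by Baringhaus \& Henze (2008), the quantiles of $F_a$ give a test with level error $O(1/n)$. For $a\le-1/2$, the effect of single large observations is no longer of this small order.

Our estimates are not uniform in $a$, and it would be of interest to describe the transitions when $a=a_n$ tends to $-1/2$ or to $-1$. Rates of convergence in Theorem \ref{thm:low} also remain open, as does the numerical accuracy of the expansion in small samples.

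\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Baringhaus, L. \& Henze, N. (2000). Tests of fit for exponentiality based on a characterization via the mean residual life function. \emph{Statist. Papers}, 41, 225--236.

Baringhaus, L. \& Henze, N. (2008). A new weighted integral goodness-of-fit statistic for exponentiality. \emph{Statist. Probab. Lett.}, 78, 1006--1016.

Bentkus, V. \& G\"otze, F. (1999). Optimal bounds in non-Gaussian limit theorems for $U$-statistics. \emph{Ann. Probab.}, 27, 454--521.

Bentkus, V., G\"otze, F. \& Zitikis, R. (1993). Asymptotic expansions in the integral and local limit theorems in Banach spaces with applications to $\omega$-statistics. \emph{J. Theoret. Probab.}, 6, 727--780.

Bergstr\"om, H. (1951). On asymptotic expansions of probability functions. \emph{Skand. Aktuarietidskr.}, 34, 1--34.

Cs\"org\H o, M. \& Horv\'ath, L. (1988). On the distributions of $L_p$ norms of weighted uniform empirical and quantile processes. \emph{Ann. Probab.}, 16, 142--161.

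de Acosta, A. (1981). Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. \emph{Ann. Probab.}, 9, 157--161.

Ebner, B. (2022). The test of exponentiality based on the mean residual life function revisited. arXiv:2209.05153.

G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete}, 50, 333--355.

G\"otze, F. (1984). Expansions for von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 599--625.

G\"otze, F. (1989). Edgeworth expansions in functional limit theorems. \emph{Ann. Probab.}, 17, 1602--1634.

Holst, L. (1981). Some conditional limit theorems in exponential families. \emph{Ann. Probab.}, 9, 818--830.

Koml\'os, J., Major, P. \& Tusn\'ady, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch. Verw. Gebiete}, 34, 33--58.

Lam, H., Blanchet, J., Burch, D. \& Bazant, M. Z. (2011). Corrections to the central limit theorem for heavy-tailed probability densities. arXiv:1103.4306.

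Lockhart, R. A. (2012). Conditional limit laws for goodness-of-fit tests. \emph{Bernoulli}, 18, 857--882.

Naumov, A., Samsonov, S., Spokoiny, V. \& Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.
\par\endgroup

\appendix
\section{Proof of formula \eqref{eq:intQ}}\label{app}
Let $a>-1/2$. Write $h=h_X$, $g=g_X$, $\ell=X-1$ and $\mathcal L=(\ell^2-2\ell-1)/2$, and mark independent copies by primes. We have $q_\zeta(\xi,\xi')=-\ell\ell'-2\zeta\langle h,h'\rangle+O(\zeta^2)$, as well as $\E h=\E[\ell h]=0$ and $\E\ell^3=2$. The derivatives at $\zeta=0$ of the five terms in \eqref{eq:B1} are therefore
\[
\tfrac12\E[\ell^2\|h\|^2],\qquad -\tfrac12\E\|h\|^2,\qquad 0,\qquad -\E[\ell\|h\|^2]-\tfrac14\|\E[\ell^2h]\|^2,\qquad -\tfrac12\|\E[\ell^2h]\|^2.
\]
Their sum is $B_1'(0)=\E[\mathcal L\|h\|^2]-3\|\E[\mathcal Lh]\|^2$. By lack of memory,
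\[
\E[\mathcal Lg(y)]=ye^{-y},\qquad \E[\mathcal Lg(y)^2]=(2+y+\tfrac12y^2)e^{-y},\qquad \E[\mathcal L\ell g(y)]=(2+y+\tfrac32y^2)e^{-y}.
\]
Moreover $\E[\mathcal L\ell]=0$ and $\E[\mathcal L\ell^2]=2$. Inserting $h(y)=g(y)-\ell e^{-y}$ and writing $s=a+1$, we find
\begin{align*}
B_1'(0)&=\int_0^\infty\Big((2+y+\tfrac12y^2)e^{-y}-(2+2y+6y^2)e^{-2y}\Big)e^{-ay}\dd y\\
&=\frac2s+\frac1{s^2}+\frac1{s^3}-\frac2{s+1}-\frac2{(s+1)^2}-\frac{12}{(s+1)^3}=\frac{s^4-6s^3+8s^2+4s+1}{s^3(s+1)^3}.
\end{align*}
The numerator equals $(s^2-3s-\frac12)^2+s+\frac34$, which gives \eqref{eq:intQ}.

\end{document}
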